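# The computational cost of never violating a private constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a differentially private linear programming solver that never violates a constraint is harder to build than one that almost never does. If feasibility can be checked, it is not. We show that the answer changes when the constraints are too numerous to check.

We study programs with $n+1$ variables and $2^{k+1}$ succinctly described constraints, which are trivial without privacy. Given unlimited time, a never-violating private solver loses $O(\sqrt{nk})$. Under a demi-bits assumption, we determine the best loss of an efficient solver at every violation probability $\beta\le 2^{-k}$. It is $\Theta(\min\{n,\sqrt{n\ln(1/\beta)}\})$, and at $\beta=0$ randomized response is optimal, including the leading constant. We also prove an unconditional equivalence: an efficient never-violating solver can improve on randomized response if and only if range avoidance with some polynomial stretch has a Las Vegas algorithm.

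## 1 Introduction

A private solver sees its linear program (LP) through noise, so its answer may be infeasible. Hsu et al. [13] bound the size of the violations. Muñoz, Syed, Vassilvitskii and Vitercik [20] instead require feasibility with probability 1, and obtain it by tightening every constraint with bounded noise. Later work covers Lipschitz objectives [21] and private constraint matrices [2], and Dagan and Kur [5] give a similar guarantee for query answers. These never-failing mechanisms all process the constraints one by one.

Many LPs have too many constraints for this. Suppose a hospital publishes an allocation of a drug to its $n$ branches, together with the size of a reserve. The reserve must cover the gap between the allocation and the true patient counts in each of exponentially many scenarios. Adding Laplace noise to the counts gives a plan that fails with tiny probability, but the hospital cannot tell whether it has drawn a failing plan.

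The classical hardness results for private query release [7, 17, 26] do not address this difficulty. They hold at constant failure probability, where our task is easy. The closest work we know is by Georgiev and Hopkins [10], who obtain hardness for private estimation at very small failure probability. They use group privacy to turn a private estimator into a robust one, which needs $\delta$ to be very small as well. Our lower bounds allow constant $\delta$, and concern a guarantee that is essentially free for an inefficient solver. This leads to our question: *is "never" computationally harder than "almost never"?*

**Our contributions.** Let $h(D)\in\{0,1\}^n$ be the indicator vector of a database $D\subseteq[n]$. Let $B\in\{\pm1\}^{2^k\times n}$ be a public matrix whose rows are computed by a circuit. We study the LP

$$\max_{x\in\mathbb R^n,\ t\in\mathbb R}\ \{-t:\ \ Bx-t\mathbf 1\le Bh(D),\ \ -Bx-t\mathbf 1\le -Bh(D)\}.\tag{1}$$

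This is a benign instance of the model in [20]. Only the right-hand side is private, and its sensitivity is 1. The point $(\frac12\mathbf 1,\frac n2)$ is feasible for every database, and $(h(D),0)$ is optimal.

For this summary, take $\delta=1/n$ and $n=k^C$ for a constant $C\ge 2$. In exponential time one can achieve loss $O(\sqrt{nk})$ with no violations. For efficient solvers we prove three results.

1. **The trade-off between loss and violations (Theorem 4.2).** Assuming demi-bits, the best loss at violation probability $\beta\le2^{-k}$ is $\Theta(\min\{n,\sqrt{n\ln(1/\beta)}\})$. So Laplace noise with an offset, the baseline in the experiments of [20], is optimal up to a constant until its loss becomes linear. At $\beta=0$ the best loss is $n/(1+e^\epsilon)\pm O(\sqrt{n\ln n})$.

2. **An explicit family (Theorem 4.4).** For LPs built from three-variable parities, an efficient never-violating solver with loss $O(\sqrt{nk})$ would give short refutations of random 3-SAT at constant clause density.

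3. **An equivalence (Theorem 5.1).** Efficient never-violating solvers can improve on the loss $n/(1+e^\epsilon)$ exactly when one can find, without error, a string outside the range of a polynomially stretching circuit. As a result, any constant-factor improvement for all circuits implies loss $n^{3/4}\,\mathrm{poly}(k,\ln n)$.

The last two results are unconditional. The first needs some assumption, because feasibility in (1) can be checked efficiently if $\mathsf P=\mathsf{NP}$.

## 2 Definitions

Databases are *neighboring* if their symmetric difference is a single record. A mechanism $M$ is $(\epsilon,\delta)$-*differentially private* (DP) [6] if $\Pr[M(D)\in V]\le e^\epsilon\Pr[M(D')\in V]+\delta$ for all neighbors $D,D'$ and all events $V$. We fix a rational $\epsilon\in(0,1]$, on which asymptotic constants may depend, and write

$$p=\frac{1-\delta}{1+e^\epsilon}.$$

A *succinct matrix* is a Boolean circuit that maps $i\in\{0,1\}^k$, with $k\geq 1$, to a row $B_i\in\{\pm1\}^n$. A *solver* outputs a rational pair $(x,t)$ with $t\ge0$. Its *loss* is $\max_D\mathbb E[t]$, and its *violation probability* is $\max_D\Pr[\|B(x-h(D))\|_\infty>t]$.

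A solver is *efficient* if it uses fair coins and always halts in time polynomial in the size of the circuit. An efficient *never-violating* solver is therefore feasible for every sequence of coin tosses. We write $\odot$ for the coordinatewise product and $\log$ for the base-2 logarithm.

## 3 Solvers that check their answers

We start with a standard observation, which uses only $1+e^\epsilon\le4$.

**Fact 3.1.** *If $M$ is $(\epsilon,\delta)$-DP and $M'(D)$ is within total variation distance $\zeta$ of $M(D)$ for every $D$, then $M'$ is $(\epsilon,\delta+4\zeta)$-DP.*

A solver that can recognize its rare infeasible outputs may thus replace them with feasible ones and charge the change to $\delta$. We apply this to truncated Laplace noise, separating its magnitudes from its signs. Call $\delta$ *admissible* if $2^{-n^{1/3}}\le\delta\le\frac12$. Only our upper bounds use this restriction. The next lemma is proved in Appendix A.

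**Lemma 3.2.** *Let $\delta$ be admissible and $s=\lceil\epsilon^{-1}\ln(4/\delta)\rceil$. There are a number $W=O(\sqrt n)$ and an efficiently samplable $w\in\{0,\dots,s\}^n$, always satisfying $\|w\|_2\le W$, with the following property. Let $y\in\{\pm1\}^n$ be uniform and independent of $w$. If $\eta$ is within total variation distance $\delta/8$ of $y\odot w$, then releasing $h(D)+\eta$ is $(\epsilon,\delta)$-DP.*

**Proposition 3.3.** *For admissible $\delta$, the LP (1) has $(\epsilon,\delta)$-DP solvers that are*

*(a) efficient, with violation probability at most $\beta$ and loss $O(\sqrt{n(k+\ln(1/\beta))})$;*

*(b) never-violating, with loss $O(\sqrt{n(k+\ln(1/\delta))})$;*

*(c) efficient and never-violating, with loss $n/(1+e^\epsilon)+O(\sqrt{n\ln(1/\delta)})$.*

*Proof.* For (a), release $x=h(D)+y\odot w$ and $t=\lceil W\sqrt{2\ln(2^{k+1}/\beta)}\rceil$. Apply Hoeffding's inequality to the signs and take a union bound over the rows.

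For (b), run (a) with $\beta=\delta/8$, check all rows, and replace the noise by zero if a constraint fails.

For (c), use randomized response [27]. Form $x$ by flipping each bit of $h(D)$ with a dyadic probability $p'\in[\frac1{1+e^\epsilon},\frac12]$ within $1/n$ of the left endpoint. This is $(\epsilon,0)$-DP. Set $t=\lceil p'n+\sqrt{n\ln(4/\delta)/2}\rceil$. If more than $t$ bits were flipped, which has probability at most $\delta/4$, reset $x=h(D)$. Fact 3.1 gives privacy, and $\|B(x-h(D))\|_\infty\le\|x-h(D)\|_1\le t$. □

Solver (c) ignores $B$ and protects against all $2^n$ possible rows. We show next that an efficient solver cannot afford to do less.

## 4 Solvers that cannot check their answers

We use Rudich's notion of a generator that is secure against nondeterministic tests [24].

**Assumption 4.1 (demi-bits).** *There are an integer $C\ge2$ and polynomial-size circuits $G_k:\{0,1\}^k\to\{\pm1\}^n$, $n=k^C$, with the following property. For every polynomial $Q$ and all large $k$, no nondeterministic circuit of size $Q(k)$ rejects the whole range of $G_k$ while accepting at least a $1/n$ fraction of $\{\pm1\}^n$.*

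Rudich's super-bit conjecture implies this for every $C$. The solvers in the next theorem are circuits, so they may use arbitrary preprocessing of the matrix.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and let $B$ be the matrix computed by $G_k$. Consider a family of polynomial-size randomized circuits that are $(\epsilon,\delta)$-DP solvers for (1), with violation probability at most $\beta<1/(16n^2)$. For all large $k$, their loss is at least*

$$p\cdot\min\left\{n,\ \sqrt{n\ln\frac1{16n^2\beta}}\right\}-1.$$

*For $\beta=0$, the bound is $pn-1$.*

The idea is to treat each $y\in\{\pm1\}^n$ as a candidate row, and ask how often the solver would violate it. True rows are violated with probability at most $\beta$. Privacy forces many other vectors to be violated more often than that, and this can be certified.

Let $P$ be the law of $(o,h)$, where $h\in\{0,1\}^n$ is uniform and $o=(x,t)$ is the output of an $(\epsilon,\delta)$-DP solver on $h$. The following lemma, proved in Appendix B, finds two databases that explain the same output and are separated along a random direction.

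**Lemma 4.3.** *For every $\lambda\in[0,1]$ there is a joint distribution of $(y,o,h,h')$, with $y$ uniform in $\{\pm1\}^n$, such that*

*(i) both $(o,h)$ and $(o,h')$ have law $P$;*

*(ii) $\mathbb E[y\cdot(h-h')]\ge2\lambda pn$;*

*(iii) for every value of $y$ and every event $V$, both $\Pr[(o,h)\in V\mid y]$ and $\Pr[(o,h')\in V\mid y]$ are at most $\sqrt{e^{\lambda^2n}P(V)}$.*

We also use the set lower bound protocol of Goldwasser and Sipser [11], in the following form. For a circuit $E(y,r)$ and $\kappa\in(0,1]$, there is a nondeterministic circuit of size $\mathrm{poly}(|E|)$ that accepts every $y$ with $\Pr_r[E(y,r)=1]\ge\kappa$ and rejects every $y$ with $\Pr_r[E(y,r)=1]\le\kappa/4$. It is obtained by repeating the protocol until its error is below $2^{-n}$ and then fixing the verifier's coins.

*Proof of Theorem 4.2.* Set

$$\lambda=\min\left\{1,\sqrt{\tfrac1n\ln\tfrac1{16n^2\beta}}\right\},\qquad \kappa=\frac{e^{-\lambda^2n}}{4n^2},$$

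so that $\beta\le\kappa/4$. Suppose the loss is less than $\lambda pn-1$. For $y\in\{\pm1\}^n$, define the event

$$V_y=\{((x,t),h):\ |y\cdot(x-h)|>t\}.$$

If $y$ is a row of $B$, then $P(V_y)\le\beta\le\kappa/4$.

Draw $(y,o,h,h')$ from Lemma 4.3 and let $Z=y\cdot(h-h')-2t$. Parts (i) and (ii) give $\mathbb E Z\ge2$. Since $Z\le n$, we have $\Pr[Z>0]\ge2/n$. When $Z>0$, the triangle inequality puts $(o,h)$ or $(o,h')$ in $V_y$. By part (iii),

$$\frac2n\le\mathbb E_y\min\left\{1,\ 2\sqrt{e^{\lambda^2n}P(V_y)}\right\}.$$

The minimum is below $1/n$ whenever $P(V_y)<\kappa$. Hence $P(V_y)\ge\kappa$ for at least a $1/n$ fraction of all $y$.

Let $E(y,r)$ read a database and the solver's coins from $r$, run the solver, and test the event $V_y$. This circuit has polynomial size. The set lower bound protocol turns it into a polynomial-size nondeterministic circuit that rejects every row of $B$ and accepts at least a $1/n$ fraction of all strings. For large $k$, this contradicts Assumption 4.1. □

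For $\beta\le2^{-k}$, parts (a) and (c) of Proposition 3.3 match this bound up to a constant. For $\beta=0$ and $\delta=1/n$, part (c) matches it up to an additive $O(\sqrt{n\ln n})$.

The obstacle also appears in simple explicit matrices. Let $H$ be a list of $n$ triples from $[k]$. Let $B_H$ have one row for each $\sigma\in\{\pm1\}^k$, whose entry at the triple $e$ is $\prod_{v\in e}\sigma_v$. A vector $y\in\{\pm1\}^n$ defines the 3-XOR system $\prod_{v\in e}\sigma_v=y_e$, $e\in H$.

**Theorem 4.4.** *Fix a rational $\gamma>0$ and an efficient never-violating $(\epsilon,\delta)$-DP solver for the matrices $B_H$. There is a sound polynomial-time verifier for the claim "every assignment violates at least $\gamma n/2$ equations of $(H,y)$" with the following property. If the solver has loss at most $(p-\gamma)n$ on $B_H$, then the claim has a polynomial-length certificate for all but an $e^{-\gamma^2n/2}$ fraction of the vectors $y$.*

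*Proof.* A certificate consists of two databases $h,h'$ and coins for each, such that both runs output the same pair $(x,t)$ and $y\cdot(h-h')-2t\ge\gamma n$.

Both runs are feasible, so every row $a$ satisfies $a\cdot(h-h')\le2t$. Thus $(y-a)\cdot(h-h')\ge\gamma n$, and $y$ differs from $a$ in at least $\gamma n/2$ places. This proves soundness.

Let $F(y)$ be the maximum of $y\cdot(h-h')-2t$ over all pairs of runs with a common output. Lemma 4.3 with $\lambda=1$ gives $\mathbb E F(y)\ge2\gamma n$. Changing one sign changes $F$ by at most 2. McDiarmid's inequality gives $\Pr[F(y)<\gamma n]\le e^{-\gamma^2n/2}$. □

With $\delta=1/n$, the inefficient solver of Proposition 3.3(b) has loss at most $pn/2$ once $n/k$ is a large constant. In contrast, certificates with a constant gap are known only from about $k^{3/2}$ random equations onward [1]. By Feige's reduction [8], such certificates at linear density would refute random 3-SAT with $O(k)$ clauses. The witnesses of Feige, Kim and Ofek [9] need about $k^{1.4}$ clauses.

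## 5 Characterization of efficient never-violating solvers

We now identify what it would take to remove the obstacle. In *range avoidance* [15, 16], the input is a circuit with more outputs than inputs, and the task is to find a string outside its range. We write $\mathrm{Avoid}$ for the version with $\ell$ inputs and $\ell+1$ outputs, and $\mathrm{Avoid}_C$ for the version with $\ell\ge2$ inputs and $\ell^C$ outputs. A *Las Vegas algorithm* runs in polynomial time, returns a correct answer with probability at least $1/2$, and otherwise reports failure.

There is cryptographic evidence that range avoidance is hard [14]. In particular, Ren, Wang and Zhong [22] derive its hardness from demi-bits.

**Theorem 5.1.** *The following are equivalent.*

1. *For some integer $C\ge2$, $\mathrm{Avoid}_C$ has a Las Vegas algorithm.*
2. *For some $\delta\in(0,1)$ and integer $C\ge2$, there is an efficient never-violating $(\epsilon,\delta)$-DP solver with loss at most $pn-1$ on all succinct matrices with $n=k^C$ and $k$ large.*
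3. *There is an efficient never-violating solver that, given any succinct matrix and any admissible $\delta$, is $(\epsilon,\delta)$-DP and has loss $n^{3/4}(k+\ln(n/\delta))^{O(1)}$.*

*If $\mathrm{Avoid}$ has a Las Vegas algorithm, the loss in statement 3 improves to $O(\sqrt{n(k+\ln(n/\delta))})$.*

The construction has two steps, both proved in Appendix C. The first finds one safe choice of signs for the noise. It is a weighted form of the remote point problem [4], which we reduce to range avoidance by the known methods of encoding [16] and list decoding [12].

**Lemma 5.2.** *Let $B$ be a succinct matrix and let $w\in\{0,\dots,s\}^n$ satisfy $\|w\|_2\le W$. A deterministic algorithm, running in time polynomial in $s$ and the circuit size, finds $y\in\{\pm1\}^n$ with $\|B(y\odot w)\|_\infty\le\theta$ using one call to*

*(a) $\mathrm{Avoid}$, where $\theta=O(W\sqrt k)$; or*

*(b) $\mathrm{Avoid}_C$, where $\theta=O\big(s\,n^{3/4}(k+\log n)^{C/2}\log(2n)\big)$.*

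*In both cases $\theta$ depends only on $k,n,s,W$ and $C$.*

One safe vector gives no privacy, since the avoidance algorithm may choose it adversarially. The second step makes the signs almost uniform. It adapts Lautemann's random shifts [18], which have also been used to remove errors from cryptographic schemes [3]. A related passage from one avoided string to typical strings appears in [22].

**Lemma 5.3.** *Let $z_1,\dots,z_K$ be $2n$-wise independent uniform vectors in $\{\pm1\}^n$, and let $y_0\in\{\pm1\}^n$ depend on them arbitrarily. Let $J\in[K]$ be uniform and independent of all these vectors. Then $y_0\odot z_J$ is within total variation distance $\sqrt{2n/K}$ of uniform.*

*Proof of Theorem 5.1.* **(3 ⇒ 2).** Take $\delta=1/2$ and a large enough $C$.

**(2 ⇒ 1).** View the input circuit as a succinct matrix, handling bounded $k$ by exhaustive search. Run the solver on a uniform $h$. Let $y$ be the sign vector of $x-h$, breaking ties arbitrarily. If $y$ is a row, feasibility gives $\|x-h\|_1=y\cdot(x-h)\le t$. So whenever $t<\|x-h\|_1$, we may output $y$ with certainty that it is outside the range.

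To bound the chance of this event, let $L=\sum_j\min\{1,|x_j-h_j|\}$. Guess $h_j=1$ with probability equal to $x_j$ clipped to $[0,1]$. This guess errs with conditional probability at most $\min\{1,|x_j-h_j|\}$, so Lemma B.1 gives $\mathbb EL\ge pn$. Thus $\mathbb E[L-t]\ge1$. Since $L-t\le n$, we get $\Pr[t<L]\ge1/n$. As $L\le\|x-h\|_1$, repeating $n$ times succeeds with probability at least $1/2$.

**(1 ⇒ 3).** Let $K$ be the smallest power of two with $K\ge512n/\delta^2$. The solver proceeds as follows.

1. Draw the magnitudes $w$ from Lemma 3.2.
2. Draw a uniform polynomial of degree less than $2n$ over an explicit field $\mathbb F_{2^N}$, where $\max\{n,\log K\}\le N=O(n)$. Let $z_1,\dots,z_K$ be the first $n$ bits, read as signs, of its values at $K$ distinct points. These vectors are $2n$-wise independent.
3. Form the matrix $B'$ with rows $B_i\odot z_j$. It has a polynomial-size circuit with $k+\log K$ inputs.
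4. Use Lemma 5.2(b) to find $y_0$ with $\|B'(y_0\odot w)\|_\infty\le\theta$. Try the Las Vegas algorithm up to $\lceil\log(16/\delta)\rceil$ times.
5. Draw a fresh uniform $J\in[K]$ and set $\eta=y_0\odot z_J\odot w$. If every try failed, set $\eta=0$. Release $(h(D)+\eta,\ \theta)$.

The output is always feasible. This is clear if $\eta=0$. Otherwise, for every $i$ and every value of $J$,

$$|B_i\cdot\eta|=|(B_i\odot z_J)\cdot(y_0\odot w)|\le\theta.$$

For privacy, define $y_0=\mathbf 1$ when every try fails. Conditioned on $w$, Lemma 5.3 puts $y_0\odot z_J$ within $\delta/16$ of uniform. The noise $\eta$ differs from $y_0\odot z_J\odot w$ with probability at most $\delta/16$. Lemma 3.2 therefore applies, and $\theta$ is public.

The loss is $\theta$, evaluated at $k+\log K=k+O(\ln(n/\delta))$ inputs. This gives statement 3. Using Lemma 5.2(a) in step 4 gives the last claim of the theorem. □

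The construction is not specific to (1). Let $h(D)$ be any histogram, and let an LP have right-hand side $b(D)=b_0+Bh(D)$. The private vector $\bar b=b_0+B(h(D)+\eta)-\theta\mathbf 1$ always satisfies

$$b(D)-2\theta\mathbf 1\le\bar b\le b(D).$$

This is the two-sided guarantee on which the method of [20] rests, obtained for exponentially many constraints at once.

## 6 Conclusion

When feasibility can be checked, the gap between rare violations and no violations is absorbed into $\delta$. For succinctly described constraints, closing that gap efficiently is a range avoidance problem. Under a demi-bits assumption, it raises the loss from $O(\sqrt{nk})$ to that of randomized response. We leave open whether the exponent $3/4$ in Theorem 5.1 can be lowered to $1/2$ using only polynomial stretch, and whether a similar gap arises for the cut constraints of dense graphs.

## A Omitted proof from Section 3 about the noise

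*Proof of Lemma 3.2.* Let $\xi$ have independent coordinates with $\Pr[\xi_j=u]\propto e^{-\epsilon|u|}$ on the integers $|u|\le s$. Neighboring histograms differ by 1 in one coordinate. The probability of an output under the first is at most $e^\epsilon$ times its probability under the second, unless the noise in that coordinate is at one particular endpoint. That event has probability at most $e^{-\epsilon s}\le\delta/4$. So $h(D)+\xi$ is $(\epsilon,\delta/4)$-DP.

We have $\mathbb E\xi_j^2\le v:=\sum_{u\in\mathbb Z}u^2e^{-\epsilon|u|}=O(1)$. Since $e^a\le1+2a$ on $[0,1]$,

$$\mathbb E\exp(\|\xi\|_2^2/s^2)\le\exp(2nv/s^2).$$

Choose an integer $W$ with $W^2\ge2nv+s^2\ln(32/\delta)$. For admissible $\delta$ we can take $W=O(\sqrt n)$. Markov's inequality gives $\Pr[\|\xi\|_2>W]\le\delta/32$.

Using polynomially many fair coins, sample a vector in $\{0,\dots,s\}^n$ within total variation distance $\delta/32$ of $(|\xi_j|)_j$. Replace it by zero if its norm exceeds $W$, and call the result $w$. Then $y\odot w$ is within $\delta/16$ of $\xi$, so $\eta$ is within $3\delta/16$ of $\xi$. Fact 3.1 gives the privacy parameter $\delta/4+3\delta/4=\delta$. □

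## B Omitted proofs from Section 4 about the lower bounds

**Lemma B.1.** *Under $P$, every possibly randomized rule that guesses $h_j$ from $o$ and the other coordinates of $h$ errs with probability at least $p$.*

*Proof.* Fix the other coordinates. Let $a_0$ and $a_1$ be the error probabilities when $h_j=0$ and $h_j=1$. Privacy gives $1-a_0\le e^\epsilon a_1+\delta$ and $1-a_1\le e^\epsilon a_0+\delta$. Adding these shows that $(a_0+a_1)/2\ge p$. □

So, given the output, the database is a sequence of unpredictable bits, a viewpoint due to McGregor et al. [19]. We use this unpredictability to steer the bits.

*Proof of Lemma 4.3.* Define the following functions of $(o,h_1,\dots,h_{j-1})$:

$$q_j=P(h_j=1\mid o,h_1,\dots,h_{j-1}),\qquad m_j=\min\{q_j,1-q_j\}.$$

The best guess of $h_j$ from these variables errs with probability $\mathbb E_Pm_j$. By Lemma B.1, $\mathbb E_Pm_j\ge p$.

Draw $o$ from its marginal under $P$, and draw $y$ uniformly and independently. Generate $h$ one bit at a time, setting $h_j=1$ with probability $q_j+\lambda y_jm_j\in[0,1]$. The process stays in the support of $P$, because $m_j=0$ when $q_j\in\{0,1\}$. Generate $h'$ in the same way with fresh coins, using its own earlier bits and $-y$ in place of $y$.

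(i) The sign $y_j$ has mean zero and is independent of $(o,h_1,\dots,h_{j-1})$. Averaging over it gives conditional probability $q_j$ for $h_j=1$. Hence $(o,h)$ has law $P$, and likewise $(o,h')$.

(ii) By the same independence and part (i),

$$\mathbb E[y_jh_j]=\mathbb E[y_j(q_j+\lambda y_jm_j)]=\lambda\,\mathbb E_Pm_j\ge\lambda p.$$

Likewise $\mathbb E[y_jh_j']\le-\lambda p$. Sum over $j$.

(iii) Fix $y$. The density of $(o,h)$ with respect to $P$ is $R=\prod_jR_j$, where $R_j$ is the ratio of the steered and unsteered probabilities of the realized bit $h_j$. If $q_j\in\{0,1\}$, then $R_j=1$. Otherwise,

$$\mathbb E_P[R_j^2\mid o,h_1,\dots,h_{j-1}]=1+\frac{\lambda^2m_j^2}{q_j(1-q_j)}\le1+\lambda^2.$$

Thus $\mathbb E_PR^2\le e^{\lambda^2n}$. The Cauchy–Schwarz inequality gives $\mathbb E_P[R\,\mathbf 1_V]\le\sqrt{e^{\lambda^2n}P(V)}$. The same argument applies to $h'$. □

## C Omitted proofs from Section 5 about range avoidance

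*Proof of Lemma 5.2(a).* Let $\theta=\lceil W\sqrt{2(k+2)}\rceil$ and $T=\{u\in\{\pm1\}^n:|w\cdot u|>\theta\}$. Hoeffding's inequality gives

$$|T|\le2^n\cdot2e^{-(k+2)}\le2^{n-k-1}.$$

If $T$ is empty, any $y$ works. Otherwise, dynamic programming over partial sums counts the elements of $T$ with a given prefix in time $\mathrm{poly}(n,s)$. This yields a polynomial-size circuit $U$ that maps $\{0,1\}^{n-k-1}$ onto $T$ by lexicographic rank, sending unused ranks to the first element.

The circuit $(i,r)\mapsto B_i\odot U(r)$ has $n-1$ inputs and $n$ outputs. A string $y$ outside its range satisfies $B_i\odot y\notin T$ for every $i$. That is, $|B_i\cdot(y\odot w)|\le\theta$. □

For part (b) we use Sudan's theorem [25], with the root-finding procedure of [23]. Let $S\subseteq\mathbb F_q^2$ and $d\ge1$. At most $\sqrt{2|S|/d}$ polynomials of degree at most $d$ have graphs that meet $S$ in more than $\sqrt{2d|S|}$ points, and they can be listed deterministically in time $\mathrm{poly}(q,d)$. (They are all roots of one nonzero bivariate polynomial that vanishes on $S$ and has $(1,d)$-weighted degree at most $\sqrt{2d|S|}$.)

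*Proof of Lemma 5.2(b).* Let $q\ge2$ be the smallest power of two with $q^2\ge n$, so that $q\le2\sqrt n$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$, with inner product $\langle\cdot,\cdot\rangle$. Set $\ell=k+2\log q+1$ and $d=\ell^C$.

Fix a row $i$. Pad $(B_i\odot w)/s$ with zeros to obtain $u\in[-1,1]^{\mathbb F_q\times\mathbb F_q}$, and define

$$\hat u(\alpha,\phi)=\frac1q\sum_{\omega\in\mathbb F_q}u(\alpha,\omega)(-1)^{\langle\phi,\omega\rangle}.$$

Parseval's identity gives $\sum_\phi\hat u(\alpha,\phi)^2\le1$ for every $\alpha$. For $r=0,\dots,\log q$, the set $S_r=\{(\alpha,\phi):|\hat u(\alpha,\phi)|\ge2^{-r}\}$ therefore has size at most $\min\{q4^r,q^2\}$.

Call a polynomial of degree at most $d$ *listed for $i$* if its graph meets some $S_r$ in more than $\sqrt{2d|S_r|}$ points. At most $2q(\log q+1)\le2q^2$ polynomials are listed for $i$, and the list can be computed from $i$ in polynomial time.

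Consider the circuit that takes $i$ and a position in this list and returns the first $d$ coefficients of that polynomial. It returns the zero string if the position is unused or some coefficient is not 0 or 1. This circuit has $\ell$ inputs and $\ell^C$ outputs. A string outside its range is the coefficient vector of a polynomial $f$ that is listed for no row.

Define $y(\alpha,\omega)=(-1)^{\langle f(\alpha),\omega\rangle}$ and discard the padded positions. For every row,

$$B_i\cdot(y\odot w)=sq\sum_\alpha\hat u(\alpha,f(\alpha)).$$

Terms of absolute value below $1/q$ contribute at most 1 to the sum. Assign each remaining term to the least $r$ with $(\alpha,f(\alpha))\in S_r$, so that its absolute value is at most $2^{1-r}$. Since $f$ is not listed, at most $\sqrt{2d|S_r|}\le2^r\sqrt{2dq}$ terms are assigned to $r$. Hence

$$|B_i\cdot(y\odot w)|\le sq\left(1+2(\log q+1)\sqrt{2dq}\right)=O\left(s\,n^{3/4}\ell^{C/2}\log(2n)\right).\qquad\square$$

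*Proof of Lemma 5.3.* Fix $T\subseteq\{\pm1\}^n$. For $v\in\{\pm1\}^n$, let

$$X_v=\frac1K\sum_{j=1}^K\mathbf 1[v\odot z_j\in T]-\frac{|T|}{2^n}.$$

The $2n$-th moment of $X_v$ is the same as if the $z_j$ were fully independent. In that case Hoeffding's inequality gives $\Pr[X_v^2>a]\le2e^{-2Ka}$. Integrating,

$$\mathbb EX_v^{2n}\le\frac{2\,n!}{(2K)^n}\le2\left(\frac n{2K}\right)^n.$$

Since $J$ is independent of $y_0$ and the $z_j$,

$$\left|\Pr[y_0\odot z_J\in T]-\frac{|T|}{2^n}\right|=|\mathbb EX_{y_0}|\le\mathbb E\max_v|X_v|\le\Big(\sum_v\mathbb EX_v^{2n}\Big)^{1/(2n)}\le\sqrt{\frac{2n}K}.$$

This holds for every $T$, which proves the lemma. □
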